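\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\eps}{\boldsymbol{\epsilon}}
\newcommand{\C}{\mathbb{C}}

\title{\bf Priors That Raise the Breakdown Point of Polynomial Regression: Efficient Reconstruction under Adaptive Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prior information has been proposed as a way to make regression resist adaptive attacks, with polynomial fitting of periodic data as the motivating application. The usual theory fails on polynomial designs: with $d$ coefficients, corrupting a fixed fraction of the $n$ responses can amplify the noise exponentially in $d$. We show that two natural kinds of prior remove this obstacle for trigonometric and Chebyshev designs, in polynomial time and without bias, even when the attacker knows the prior. For any discrete prior, we recover the coefficients exactly from $k$ corrupted responses whenever $\beta=2k/(n-d+1)<1$, so the breakdown point tends to $1/2$ as $d/n\to0$. For unit spacing and signal amplitude $H$, the tolerated noise is of order $H^{-\beta/(1-\beta)}$, and this exponent cannot be improved in general. The algorithm finds the global optimum of the nonconvex Bayesian reweighting objective. For a spike-and-slab prior with $s=\Theta(n)$ nonzero coefficients at unknown positions, all above the noise level, we tolerate $k=\Omega(n/\log^5n)$ corruptions with constant noise amplification. This takes the product $sk$ from order $n$, the limit set by the uncertainty principle, to nearly $n^2$.
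\end{abstract}

\noindent{\it Keywords:} Robust regression; Breakdown point; Bayesian reweighting; Linear prediction; Uncertainty principle

\section{Introduction}

A robust regression method is most severely tested when the outliers are chosen by someone who has seen the data. \citet{fan22} argued that prior knowledge of the coefficients should help against such an adaptive attack. Their algorithm TRIP adds a Gaussian prior to hard thresholding, and their algorithm BRHT also reweights the observations. Their motivation was the power record of a space solar array, in which each period is fitted by a Chebyshev polynomial and 20--30\% of the readings are patterned outliers.

This application exposes a gap in the theory. Guarantees for hard thresholding require that no small set of observations carry much of the energy of a fitted curve. Gaussian designs have this property. A polynomial of degree $d$, however, can be concentrated on a fraction of order $1/d$ of its domain. For larger corruption fractions, the convergence condition of TRIP holds only if the prior weighs about as much as the data, and the error bound is then proportional to the error of the prior. A better analysis cannot repair this. If the prior only confines the coefficients to a ball, then under a fixed corruption fraction every estimator can suffer noise amplification exponential in $d$ (Theorem~\ref{thm:ball}).

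We therefore ask whether some prior can make polynomial regression resist a large adaptive attack, without bias and in polynomial time. We answer this with two algorithms.

The first, PAR (\textbf{P}redict \textbf{A}nd \textbf{R}ound), is for discrete priors, such as coefficients known to lie on a grid. It recovers every coefficient vector exactly up to the classical decoding radius $(n-d)/2$. At any fixed fraction of that radius it tolerates noise that is only polynomially small. The guarantee rests on an exact determinant identity, which bounds the error of a ridge autoregression by the Bayesian reweighting objective.

The second, SNIF (\textbf{S}equential \textbf{N}otch filtering with \textbf{I}terated \textbf{F}itting), is for spike-and-slab priors, under which each coefficient is either zero or an arbitrary number above the noise level. On every well-conditioned support, it tolerates as many corruptions as an oracle that knows the support, up to one logarithmic factor. For a random support, 99\% of the coefficients may be nonzero while a fraction of order $1/\log^5n$ of the responses is corrupted.

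Both algorithms determine the coefficients in order of frequency. A polynomial can hide almost all of its energy on the corrupted set, but it cannot hide its \emph{lowest} coefficient there. That coefficient can be estimated approximately, the prior removes the uncertainty, and the next coefficient becomes the lowest one.

Section~2 discusses earlier work, and Section~3 sets up the model. Section~4 describes the algorithms, and Section~5 states their guarantees and the lower bounds. Section~6 transfers the results to periodic and Chebyshev data, and Section~7 concludes. The proofs are in the appendices.

\section{Related Work}

For Gaussian-like designs, a constant fraction of adaptive corruptions can be handled by hard thresholding \citep{bhatia15} or $L_1$ regression \citep{kp19}; see \citet{dgkpx26} for recent optimal rates. \citet{fan22} add a prior, and \citet{fan23} update the prior iteratively to avoid its bias. The design conditions behind the unbiased guarantees fail for polynomials of high degree.

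Polynomial regression is well understood when the outliers have random locations \citep{gz16,kkp17}. For adversarial locations and exact data, Reed--Solomon decoding corrects $(n-d)/2$ errors \citep{wolf83}. Its noisy versions, such as that of \citet{bfll21}, allow a loss exponential in the degree.

The closest work on discrete priors is that of \citet{cd20}, to whom we owe the observation that discreteness circumvents the uncertainty principle. Using complex analysis, they show that a Fourier-sparse function on the circle with coefficients on a grid can be recovered despite any fraction of adversarial outliers below $1/2$. Their algorithm is sample efficient, and to our knowledge no polynomial-time algorithm was known. PAR needs no sparsity and runs in time polynomial in the number of samples, which must be at least the degree.

For $s$ nonzero Fourier coefficients at unknown positions, the published guarantees against adaptive attacks that we know of require $sk=O(n)$ \citep{ds89,studer12,bafna18}. \citet{cr06} and \citet{tropp08} go far beyond this when the two supports are independent and at least one is random, which excludes an attacker who sees the signal. If a random support is \emph{known}, the restricted isometry property \citep{rv08} and $L_1$ decoding \citep{ct05} handle nearly linearly many adaptive corruptions. SNIF achieves this without knowing the support.

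Several of our tools have precedents. Linear prediction followed by rounding is used in modulo sampling, with a known band by \citet{ro19} and with a learned predictor for stationary inputs by \citet{weiss22}. The idea of analyzing a fitted filter by commuting it with an ideal filter comes from adaptive signal recovery \citep{hjno15}. Our determinant identity is a finite form of the Szeg\H{o}--Kolmogorov prediction formula. Averaging it over the order of the filter resembles generalized minimum distance decoding \citep{forney66}.

\section{Problem Formulation}

We work with complex polynomials on the circle; Section~\ref{sec:app} reduces the real designs to this case. Let $z_1,\dots,z_n$ be equally spaced points on the unit circle, called nodes, and let $1\le d\le n$. For $\w\in\C^d$ put $f_{\w}(z)=\sum_{j=0}^{d-1}w_jz^j$. We observe
\begin{equation}\label{model}
y_t=f_{\w^*}(z_t)+b_t^*+\epsilon_t,\qquad t=1,\dots,n.
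\end{equation}
We identify a function with its vector of values at the nodes. For $g\in\C^n$ we use the normalized norms $\|g\|_p=(n^{-1}\sum_t|g_t|^p)^{1/p}$ and write $\|g\|=\|g\|_2$. For coefficient vectors, $|\w|_p$ is the ordinary $\ell_p$ norm. We assume
\begin{equation}\label{budget}
|\mathrm{supp}(\mathbf b^*)|\le k,\qquad \|\eps\|\le\sigma,\qquad \|f_{\w^*}\|_\infty\le H,
\end{equation}
where $k\ge1$ and $0<\sigma\le H/2$ are known bounds. The attacker chooses both $\mathbf b^*$ and $\eps$, knowing $\w^*$, the prior and the algorithm.

To \emph{clip} $\y$ is to project each $y_t$ onto the disc of radius $H$. After clipping, the residual $r=\y-f_{\w^*}$ satisfies
\begin{equation}\label{clip}
|r_t|\le 2H\ \text{ for } t\in B:=\mathrm{supp}(\mathbf b^*),\qquad |r_t|\le|\epsilon_t|\ \text{ for } t\notin B.
\end{equation}

For $l\in\mathbb Z$ let $\hat g(l)=n^{-1}\sum_tg_tz_t^{-l}$. Any $n$ consecutive powers of $z$ form an orthonormal basis of $\C^n$. For an interval $I$ of at most $n$ integers, $P_Ig=\sum_{l\in I}\hat g(l)z^l$ is thus an orthogonal projection. We write $\mathcal P_S$ for the span of $\{z^j:j\in S\}$. A polynomial $A=\sum_{i=0}^ma_iz^i$ acts as a causal filter:
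\begin{equation}\label{causal}
\widehat{Ag}(l)=\sum_{i=0}^ma_i\,\hat g(l-i).
\end{equation}

\begin{definition}[Discrete Prior]
A prior is discrete with spacing $\Delta$ if it is supported on a known set $\mathcal W=\mathcal W_0\times\dots\times\mathcal W_{d-1}$, where distinct points of each $\mathcal W_j\subset\C$ are at distance at least $\Delta$.
\end{definition}

Bayesian reweighting \citep{wkb17}, on which BRHT is based, raises the Gaussian likelihood of observation $t$ to a power $\omega_t$ that has its own prior. Under a gamma prior of shape $a>1$, the observation contributes $(a-1)\log\omega_t-\omega_t(c_1+c_2|y_t-f_{\w}(z_t)|^2)$ to the log-posterior, with constants $c_1,c_2$ that we take positive. Maximizing over the weights leaves a decreasing affine function of
\begin{equation}\label{loss}
L(\w)=\sum_{t=1}^n\log\Big(1+\frac{|y_t-f_{\w}(z_t)|^2}{\sigma^2}\Big),
\end{equation}
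where the hyperparameters are chosen so that $c_1/c_2=\sigma^2$. For a uniform prior on $\mathcal W$, the posterior mode minimizes the nonconvex function $L$ over an exponentially large set.

For spike-and-slab priors we use the subset strong convexity condition of \citet{bhatia15}, but only on the unknown true support.

\begin{definition}[Spread Support]
Let $1\le K<n$ be an integer and $0<\lambda\le1$. A set $\Omega$ of frequencies is $(K,\lambda)$-spread if $\|1_{T^c}\,g\|\ge\lambda\|g\|$ for all $g\in\mathcal P_\Omega$ and all sets $T$ of at most $K$ nodes.
\end{definition}

\section{Methodology}

\subsection{PAR: Predict and Round}

The signal has no frequencies in $[d-n,-1]$, so $\hat r(l)=\hat y(l)$ is observed there. PAR fits a ridge autoregression to these values and predicts $\hat r(0)$. Since $\hat y(0)=w_0^*+\hat r(0)$, this estimates $w_0^*$. Rounding to $\mathcal W_0$ gives $w_0^*$, and hence $\hat r(0)$, exactly. The autoregression is then refitted with one more observation, and the process continues.

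The right order $m$ of the autoregression depends on how the attacker has clustered the corruptions. PAR tries every order and keeps the candidate with the smallest loss.

\begin{algorithm}[ht]
\caption{\textbf{PAR}: \textbf{P}redict \textbf{A}nd \textbf{R}ound}
\begin{algorithmic}[1]
\REQUIRE responses $\y$, sets $\mathcal W_0,\dots,\mathcal W_{d-1}$, scale $\sigma$
\FOR{$m=0,\dots,n-d$}
\STATE $c_l\gets\hat y(l)$ for $d-n\le l<0$
\FOR{$j=0,\dots,d-1$}
\STATE with $a_0=1$, choose $a_1,\dots,a_m$ to minimize
\[\sum_{l=d-n+m}^{j-1}\Big|\sum_{i=0}^ma_ic_{l-i}\Big|^2+\sigma^2\sum_{i=0}^m|a_i|^2\]
\STATE $w_j^{(m)}\gets$ a point of $\mathcal W_j$ nearest to $\hat y(j)+\sum_{i=1}^ma_ic_{j-i}$
\STATE $c_j\gets\hat y(j)-w_j^{(m)}$
\ENDFOR
\ENDFOR
\RETURN the candidate $\w^{(m)}$ with the smallest value of $L$
\end{algorithmic}
\end{algorithm}

\subsection{SNIF: Sequential Notch Filtering with Iterated Fitting}

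Under a spike-and-slab prior, the nonzero coefficients cannot be rounded, so their errors would accumulate. SNIF instead refits all earlier coefficients at each stage. It uses filters that are close to $1$ at most nodes but may have deep notches at a few. By \eqref{causal}, such a filter can suppress the outliers without letting the later frequencies contaminate the earlier ones. Put
\[
m=\Big\lfloor\frac{n-d}{2}\Big\rfloor,\qquad \xi=\frac{2k\log(H/\sigma)}{m+1},\qquad \kappa=\frac Kn,
\]
and define a convex set of filters and a norm on $\C^n$ by
\begin{align*}
\mathcal F&=\{A:\ \deg A\le m,\ \|1-A\|_\infty\le3,\ \|1-A\|^2\le\xi\},\\
N(g)&=\min\{\|v\|+\kappa^{-1/6}\|x\|_{3/2}:\ v+x=g\}.
\end{align*}
There is an absolute constant $C_0\ge1$ such that
\begin{equation}\label{riesz}
\|P_Ig\|_{3/2}\le C_0\|g\|_{3/2}
\end{equation}
for all $g$ and all intervals $I$ of at most $n$ integers. Indeed, for polynomials of degree less than $n$, the $L^{3/2}$ norms on the nodes and on the circle are equivalent up to absolute constants (Marcinkiewicz--Zygmund), and Fourier partial sums are uniformly bounded on $L^{3/2}$ of the circle (M.~Riesz). See \citet[Chapters VII and X]{zygmund}.

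\begin{algorithm}[ht]
\caption{\textbf{SNIF}: \textbf{S}equential \textbf{N}otch filtering with \textbf{I}terated \textbf{F}itting}
\begin{algorithmic}[1]
\REQUIRE clipped responses $\y$, parameters $d,k,H,\sigma,K,\lambda$
\STATE $S\gets\emptyset$
\FOR{$j=0,\dots,d-1$}
\STATE $u\gets0$
\FOR{$\lceil\log_2(H/\sigma)\rceil$ rounds}
\STATE choose $A\in\mathcal F$ to minimize $\|h\|$, where $h=P_{[-m,j]}(A(\y-u))$
\STATE choose $g\in\mathcal P_{S\cup\{j\}}$ to minimize $N(P_{[0,j]}h-g)$, and set $u\gets u+g$
\ENDFOR
\STATE add $j$ to $S$ if $|\hat u(j)|>400C_0\sigma/\lambda$
\ENDFOR
\RETURN $\hat\w$ from a minimizer of $\|v\|+\kappa^{-1/2}\|x\|_1$ over $(\w,v,x)$ with $\y=f_{\w}+v+x$ and $\mathrm{supp}(\w)\subset S$
\end{algorithmic}
\end{algorithm}

All three optimization problems are convex. In lines 5 and 6, any feasible point whose value is within $\sigma$ of the minimum suffices.

\section{Theoretical Analysis}

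Our first theorem makes no assumption on how the data arose. Rounding to $\mathcal W_j$ counts as one operation.

\begin{theorem}\label{thm:par}
Let $\y\in\C^n$ and $\sigma>0$ be arbitrary, and let $\mathcal W$ have spacing $\Delta$. Suppose that $\w^*\in\mathcal W$ satisfies
\begin{equation}\label{cond}
\sigma\exp\Big(\frac{L(\w^*)}{n-d+1}\Big)<\frac\Delta2.
\end{equation}
Then $\w^*$ is the unique minimizer of $L$ on $\mathcal W$, and PAR returns it in $O(n^4)$ arithmetic operations.
\end{theorem}

\begin{theorem}\label{thm:break}
Assume \eqref{model}, \eqref{budget} and a discrete prior with spacing $\Delta$. Let $\beta=2k/(n-d+1)<1$. If
\[
2^{\,n/(n-d+1)}\,\sigma^{1-\beta}(3H)^{\beta}<\frac\Delta2,
\]
then PAR, applied to the clipped responses, returns $\w^*$ exactly.
\end{theorem}

Fix $d/n<1$ and any corruption fraction below $(1-d/n)/2$. Theorem~\ref{thm:break} then tolerates noise of order $\Delta(\Delta/H)^{\beta/(1-\beta)}$, with no further dependence on the degree. The probabilities that the prior assigns to the points of $\mathcal W$ play no role, so they cause no bias.

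We next turn to spike-and-slab priors.

\begin{theorem}\label{thm:snif}
There are absolute constants $c,C>0$ with the following property. Assume \eqref{model} and \eqref{budget}. Suppose that the support $\Omega$ of $\w^*$ is $(K,\lambda)$-spread, that $|w_j^*|\ge C\sigma/\lambda$ for all $j\in\Omega$, and that
\[
k\log(H/\sigma)\le c\,\lambda^6K\,\frac{n-d+1}{n}.
\]
Then SNIF finds $S=\Omega$, and $|\hat\w-\w^*|_2\le5\|\eps\|/\lambda$. It solves $O(d\log(H/\sigma))$ convex programs, each in $O(n)$ variables.
\end{theorem}

Even an oracle that knows $\Omega$ can guarantee error $O(\|\eps\|)$ only if $\Omega$ is $(2k,\lambda)$-spread with $\lambda$ bounded below; see Lemma~\ref{lem:two}. So for $d\le n/2$ and constant $\lambda$, not knowing the support costs only a factor $O(\log(H/\sigma))$ in the number of corruptions. A lower bound of order $\sigma$ on the nonzero coefficients is necessary for finding the support, since the noise can cancel a smaller coefficient.

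\begin{theorem}\label{thm:random}
For each $\gamma<1$ there are $c_\gamma,C_\gamma>0$ such that the following holds for large $n$ and $d\le n/2$. Let $\Omega$ contain each of $0,\dots,d-1$ independently with probability at most $\gamma$, and let $a>0$ be known. With probability at least $0.99$ over $\Omega$, SNIF finds $\Omega$ and satisfies
\[
|\hat\w-\w^*|_2\le C_\gamma\|\eps\|
\]
simultaneously for all $\w^*$ with support $\Omega$ and nonzero moduli in $[a,n^{10}a]$, all noise with $\|\eps\|\le c_\gamma a$, and all attacks on at most $c_\gamma n/\log^5n$ responses.
\end{theorem}

A standard Gaussian slab meets the condition on the moduli with $a=n^{-2}$, with probability tending to one. Without noise, recovery is exact.

The last two theorems show what cannot be improved. The first explains why a prior that only locates the coefficients approximately is not enough.

\begin{theorem}\label{thm:ball}
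Let $k\le n/2$. Suppose it is known only that $\w^*-\w_0$ is supported on $\ell$ given consecutive indices and that $|\w^*-\w_0|_1\le R$, and let $H\ge\|f_{\w_0}\|_\infty+R$. For every estimator there are data satisfying \eqref{model} and \eqref{budget} on which
\[
|\hat\w-\w^*|_2\ge\frac{1}{2\sqrt\ell}\min\big\{R,\ 2^{\lfloor(\ell-1)k/n\rfloor}\sigma\big\}.
\]
\end{theorem}

Take $\ell=d$. Once $k/n$ exceeds order $\log(R/\sigma)/d$, the worst-case error is at least $R/(2\sqrt d)$, whatever the sample size. Theorem~\ref{thm:break} gives error zero up to a fraction near $1/2$. Also, when $d$ is proportional to $n$, a random support of constant density contains a run of order $\log n$ with high probability. Constant noise amplification then forces $k=O(n\log\log n/\log n)$, so some logarithmic loss in Theorem~\ref{thm:random} is unavoidable.

\begin{theorem}\label{thm:sharp}
Let the nodes be the $n$th roots of unity and let $\mathcal W=\mathbb Z^d$.
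\begin{enumerate}
\item[(a)] If $d-1$ is a positive divisor of $n$, $H\ge2$ and $2k\ge n-d+1$, then exact recovery is impossible even without noise.
\item[(b)] For $0<\beta<1$ and $\eta>0$ there is $C'$ with the following property. Let $H\ge C'$, let $\nu$ be zero or a divisor of $n$, and suppose that $d\ge\nu+C'\log^2H$ and $2k\ge\beta(n-\nu)+2$. Then exact recovery is impossible when $\sigma\ge H^{-\beta/(1-\beta)+\eta}$.
\end{enumerate}
\end{theorem}

Thus the radius in Theorem~\ref{thm:break} is sharp in general. Its noise exponent is sharp along sequences with $d/n\to0,\frac12,\frac13,\dots$.

\section{Application: Periodic and Chebyshev Data}\label{sec:app}

Suppose that one period of a signal is a trigonometric polynomial of degree $D$, sampled at $n$ equally spaced times. Multiplying response $t$ by $z_t^D$ gives \eqref{model} with $d=2D+1$.

Suppose next that $\sum_{j<d_0}w_jT_j$ is a Chebyshev expansion sampled at the $n_0$ Chebyshev nodes, with $k_0$ corruptions. The points $z_t=\exp(\mathrm i(2t-1)\pi/(2n_0))$, $t=1,\dots,2n_0$, are equally spaced, and their real parts list each Chebyshev node twice. Moreover,
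\[
z^{d_0-1}\sum_{j<d_0}w_jT_j(\mathrm{Re}\,z)=\sum_{j<d_0}\frac{w_j}{2}\big(z^{d_0-1+j}+z^{d_0-1-j}\big),\qquad |z|=1.
\]
Listing each response twice and multiplying by $z_t^{d_0-1}$ gives \eqref{model} with $n=2n_0$, $d=2d_0-1$ and $k=2k_0$. The bounds $\sigma$ and $H$ are unchanged, a spacing $\Delta$ becomes $\Delta/2$, and $\beta=2k_0/(n_0-d_0+1)$ keeps its form.

Theorems~\ref{thm:par}--\ref{thm:snif} therefore apply to both designs. Their supports are symmetric, and Appendix~B.3 shows that Theorem~\ref{thm:random} also holds when each harmonic, or each Chebyshev term, is active independently.

For example, take 30\% corruption, the upper end of the range reported by \citet{fan22}, and ten samples per coefficient. Then $\beta<2/3$. Coefficients on a grid of spacing $\Delta\le H$ are recovered exactly at noise level a constant times $\Delta^3/H^2$, whatever the degree and wherever the outliers lie.

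\section{Conclusion}

Prior information can raise the breakdown point of polynomial regression under adaptive attacks, with efficient algorithms and no bias. A discrete prior gives the full decoding radius, and a spike-and-slab prior allows both the support and the corrupted set to have nearly linear size.

The results have limits. They require equally spaced angles, so they do not cover a Chebyshev basis sampled at equally spaced times. They also require noise below the resolution of the prior, and we have not tested the algorithms numerically. Two natural questions remain: whether the factor $\log(H/\sigma)$ in Theorem~\ref{thm:snif} can be removed, and whether PAR extends to list decoding when most responses are corrupted.

\appendix
\section{Proofs for PAR}

\subsection{A Product Formula}

For $\w\in\C^d$ with residual $r=\y-f_{\w}$, and for $0\le m<n$, define
\[
V_{\w}(m)=\min\{\|Ar\|^2+\sigma^2\|A\|^2:\ \deg A\le m,\ A(0)=1\}.
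\]

\begin{lemma}\label{lem:det}
We have $V_{\w}(m)\ge\sigma^2$ and $\prod_{m=0}^{n-1}\big(V_{\w}(m)/\sigma^2\big)=e^{L(\w)}$. Consequently, for any $\w,\w'$ there are integers $m,m'\ge0$ with $m+m'=n-d$ and
\begin{equation}\label{avg}
\frac1\sigma\sqrt{V_{\w}(m)V_{\w'}(m')}\le\sigma\exp\Big(\frac{L(\w)+L(\w')}{2(n-d+1)}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Since $\deg A<n$, we have $\|A\|^2=\sum_i|a_i|^2\ge1$, which gives the first claim.

Put $v_t=|r_t|^2+\sigma^2$ and use the inner product $n^{-1}\sum_tv_t\overline{g_t}g'_t$. Let $G_m$ be the Gram matrix of $1,z,\dots,z^m$, with $\det G_{-1}=1$. Then $V_{\w}(m)$ is the squared distance from $1$ to the span of $z,\dots,z^m$. Because $|z_t|=1$, the Gram matrix of $z,\dots,z^m$ is $G_{m-1}$. Hence $V_{\w}(m)=\det G_m/\det G_{m-1}$, and the product of these ratios is $\det G_{n-1}$. Now $G_{n-1}=U^*\mathrm{diag}(v)U$, where $U=(z_t^j/\sqrt n)_{t,j}$ is unitary. So $\det G_{n-1}=\prod_tv_t=\sigma^{2n}e^{L(\w)}$.

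Dropping factors that are at least one gives
\[
\prod_{m=0}^{n-d}\frac{V_{\w}(m)\,V_{\w'}(n-d-m)}{\sigma^4}\le e^{L(\w)+L(\w')}.
\]
The smallest of these $n-d+1$ factors is at most their geometric mean, which is \eqref{avg}.
\end{proof}

We also use the following form of the Cauchy--Schwarz inequality. For any $A,A',g,g'$,
\begin{equation}\label{cs}
\|A'\|\|g\|+\|A\|\|g'\|\le\frac1\sigma\sqrt{\|g\|^2+\sigma^2\|A\|^2}\,\sqrt{\|g'\|^2+\sigma^2\|A'\|^2}.
\end{equation}

\subsection{Proofs of Theorems~\ref{thm:par} and \ref{thm:break}}

\begin{proof}[Proof of Theorem~\ref{thm:par}]
\emph{One candidate is correct.} Let $r=\y-f_{\w^*}$ and $V=V_{\w^*}$. By Lemma~\ref{lem:det} and \eqref{cond}, there are $m+m'=n-d$ with $\sigma^{-1}\sqrt{V(m)V(m')}<\Delta/2$. Let $A'=\sum_ia_i'z^i$ attain $V(m')$. We show by induction on $j$ that $w_j^{(m)}=w_j^*$.

Suppose that all earlier coefficients are correct. Then $c_l=\hat r(l)$ for $d-n\le l<j$. By \eqref{causal}, line 4 minimizes
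\[
\|P_{[-m',j-1]}(Ar)\|^2+\sigma^2\|A\|^2
\]
over polynomials $A$ of degree at most $m$ with $A(0)=1$. Let $A$ be the minimizer and put $g=P_{[-m',j-1]}(Ar)$. A projection does not increase the norm, so comparison with the polynomial attaining $V(m)$ gives
\[
\|g\|^2+\sigma^2\|A\|^2\le V(m).
\]
The number rounded in line 5 is $w_j^*+\widehat{Ar}(j)$. Applying \eqref{causal} to $A'$ gives
\[
\widehat{Ar}(j)=\widehat{A'Ar}(j)-\sum_{i=1}^{m'}a_i'\,\widehat{Ar}(j-i).
\]
The first term has modulus at most $\|A\cdot A'r\|_1\le\|A\|\|A'r\|$. Every index $j-i$ in the sum lies in $[-m',j-1]$, so the sum has modulus at most $\|A'\|\|g\|$. By \eqref{cs},
\[
|\widehat{Ar}(j)|\le\sigma^{-1}\sqrt{V(m)V(m')}<\Delta/2.
\]
The rounding is therefore correct.

\emph{The minimizer is unique.} Suppose that $\w'\in\mathcal W$, $\w'\ne\w^*$ and $L(\w')\le L(\w^*)$. Put $r'=\y-f_{\w'}$. Take $m,m'$ from \eqref{avg} for the pair $\w^*,\w'$, and let $A,A'$ attain $V_{\w^*}(m)$ and $V_{\w'}(m')$. Let $j$ be the first index at which the two vectors differ. The polynomial $AA'(f_{\w'}-f_{\w^*})$ has degree less than $n$, its coefficient of $z^j$ is $w'_j-w_j^*$, and it equals $AA'(r-r')$ at the nodes. Thus
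\[
\Delta\le\|AA'(r-r')\|_1\le\|A'\|\|Ar\|+\|A\|\|A'r'\|<\Delta/2
\]
by \eqref{cs}, \eqref{avg} and \eqref{cond}. This is a contradiction, so PAR selects $\w^*$.

\emph{Running time.} For each $m$, forming and inverting the first ridge system takes $O(n^3)$ operations. Each later $j$ adds one row, and a rank-one update takes $O(n^2)$. There are at most $n$ values of $m$. The candidates can be compared through the products $e^{L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:break}]
By \eqref{clip} and concavity of the logarithm,
\[
L(\w^*)\le\sum_t\log\Big(1+\frac{|\epsilon_t|^2}{\sigma^2}\Big)+k\log\Big(1+\frac{4H^2}{\sigma^2}\Big)\le n\log2+2k\log\frac{3H}\sigma.
\]
The hypothesis now implies \eqref{cond}.
\end{proof}

\section{Proofs for SNIF}

\subsection{Filters and Norms}

Throughout, $r$ is the clipped residual in \eqref{clip}. The first lemma constructs an ideal filter by a classical truncation of a bounded analytic function.

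\begin{lemma}\label{lem:notch}
There is $A^*\in\mathcal F$ with $\|A^*\|_\infty\le2$ and $\|A^*r\|\le6\sigma$.
\end{lemma}

\begin{proof}
Let $\tau=\sigma/H\le1/2$ and $\rho=\tau^{1/(m+1)}$. The Blaschke product
\[
\Phi(z)=\prod_{t\in B}\frac{\rho-\bar z_tz}{1-\rho\bar z_tz}=\sum_{l\ge0}\phi_lz^l
\]
has modulus one on the circle. So $\sum_l|\phi_l|^2=1$, and $\phi_0=\rho^{|B|}$. The function $\Phi(\rho z)$ has modulus at most one on the circle and vanishes at $z_t$ for $t\in B$. Define
\[
E(z)=\tau\sum_{l\ge0}\rho^{|l-m-1|}\phi_lz^l,\qquad A^*(z)=\Phi(\rho z)-E(z)+E(0).
\]
On the circle, $E/\tau$ is the convolution of $\Phi$ with a modulated Poisson kernel, so $|E|\le\tau$. Hence $|A^*(z)-\Phi(\rho z)|\le2\tau$ there. This gives $|A^*|\le2$ at all nodes and $|A^*|\le2\tau$ on $B$.

The coefficient of $z^l$ in $A^*$ is $\phi_0$ for $l=0$, is $\phi_l(\rho^l-\rho^{2m+2-l})$ for $1\le l\le m$, and is zero for $l>m$. Therefore
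\[
\|1-A^*\|^2\le(1-\phi_0)^2+1-\phi_0^2=2(1-\phi_0)\le2k\log(1/\rho)=\xi,
\]
and $A^*\in\mathcal F$. Finally, \eqref{clip} gives $\|A^*r\|\le2\|\eps\|+2\tau\cdot2H\le6\sigma$.
\end{proof}

\begin{lemma}\label{lem:norm}
Let $\chi=(81\xi/\kappa)^{1/6}$, and let $\Omega$ be $(K,\lambda)$-spread.
\begin{enumerate}
\item[(a)] For all $g$, $\|g\|_1\le N(g)\le\|g\|$ and $N(P_Ig)\le C_0N(g)$.
\item[(b)] For all $g$ and all $A\in\mathcal F$, $N((1-A)g)\le\chi\|g\|$.
\item[(c)] For $g\in\mathcal P_\Omega$, $\lambda\|g\|\le N(g)$.
\item[(d)] For $0\le j<d$ and $g\in\mathcal P_{\Omega\cup\{j\}}$, $\lambda\|g\|\le3N(g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $\kappa\le1$, monotonicity of the normalized norms, and \eqref{riesz}. For (b), H\"older's inequality gives $\|(1-A)g\|_{3/2}\le\|1-A\|_6\|g\|$, and $\|1-A\|_6^6\le3^4\xi$.

For (c), write $g=v+x$, and let $T$ index the $K$ entries of $x$ of largest modulus. For $1\le p\le2$, the other entries have modulus at most $\kappa^{-1/p}\|x\|_p$, so
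\begin{equation}\label{tail}
\|1_{T^c}x\|\le\kappa^{1/2-1/p}\|x\|_p.
\end{equation}
With $p=3/2$ we get $\lambda\|g\|\le\|1_{T^c}g\|\le\|v\|+\kappa^{-1/6}\|x\|_{3/2}$.

For (d), put $g_0=g-\hat g(j)z^j\in\mathcal P_\Omega$. By (a), $|\hat g(j)|\le N(g)$ and so $N(g_0)\le2N(g)$. Then (c) gives $\lambda\|g\|\le\lambda\|g_0\|+|\hat g(j)|\le3N(g)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:snif}}

Since $m+1\ge(n-d+1)/2$, the hypothesis gives $\xi\le4c\lambda^6\kappa$. We choose $c$ small enough that $\chi\le\lambda/(84C_0)$ and $\sqrt{k/K}\le\lambda/8$, and we take $C=801C_0$.

\emph{One round contracts the error.} Suppose that $S=\Omega\cap[0,j)$ at the start of stage $j$. Split $f_{\w^*}=f_{\le j}+f_{>j}$ by frequency, and put $D=f_{\le j}-u\in\mathcal P_{S\cup\{j\}}$. Then $\y-u=D+r+f_{>j}$.

For any $A\in\mathcal F$, the frequencies of $Af_{>j}$ lie in $[j+1,d-1+m]$. The interval $[-m,d-1+m]$ has at most $n$ elements, so $P_{[-m,j]}(Af_{>j})=0$. The vector found in line 5 is therefore
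\[
h=P_{[-m,j]}\big(A(D+r)\big).
\]
Comparing with $A^*$ from Lemma~\ref{lem:notch}, and allowing optimization error $\sigma$, we obtain $\|h\|\le2\|D\|+7\sigma$.

Write $P=P_{[0,j]}$. By \eqref{causal}, the coefficients of $A^*h$ in $[0,j]$ depend only on those of $h$ in $[-m,j]$. Hence $P(A^*h)=P(A^*A(D+r))$. Since $PD=D$, it follows that
\[
Ph-D=P\big[(1-A^*)h-(1-A^*)AD-(1-A)D+AA^*r\big].
\]
Parts (a) and (b) of Lemma~\ref{lem:norm}, with $\|A\|_\infty\le4$ and $\chi\le1$, give
\[
N(Ph-D)\le C_0\big(\chi\|h\|+5\chi\|D\|+24\sigma\big)\le C_0\big(7\chi\|D\|+31\sigma\big).
\]
Because $D$ is feasible in line 6, the chosen $g$ satisfies $N(D-g)\le2N(Ph-D)+\sigma$. By Lemma~\ref{lem:norm}(d),
\[
\|D-g\|\le\frac{42C_0\chi}{\lambda}\|D\|+\frac{189C_0\sigma}\lambda\le\frac12\|D\|+\frac{189C_0\sigma}\lambda.
\]

\emph{The support is found.} Initially $\|D\|\le\|f_{\w^*}\|\le H$. After $\lceil\log_2(H/\sigma)\rceil$ rounds,
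\[
|\hat u(j)-w_j^*|\le\|D\|\le\sigma+378C_0\sigma/\lambda<400C_0\sigma/\lambda.
\]
So line 8 adds $j$ exactly when $j\in\Omega$. By induction, $S=\Omega$ at the end.

\emph{The final fit is accurate.} This is the standard argument for $L_1$ decoding. Write $r=e+b$ with $b=1_Br$, so that $\|e\|\le\|\eps\|$. Let $(\hat\w,v,x)$ solve the last program, and now put
\[
D=f_{\w^*}-f_{\hat\w}=(v-e)+(x-b),\qquad Z=\kappa^{-1/2}\|1_B(x-b)\|_1.
\]
On $B$ we have $x-b=D-v$, so $Z\le\sqrt{k/K}\,(\|D\|+\|v\|)\le\frac\lambda8(\|D\|+\|v\|)$. Comparing with the feasible point $(\w^*,e,b)$ gives
\[
\|v\|+\kappa^{-1/2}\|1_{B^c}x\|_1\le\|e\|+Z.
\]
In particular, $\|v\|\le2\|e\|+\|D\|$. By the spread property and \eqref{tail} with $p=1$,
\[
\lambda\|D\|\le\|e\|+\|v\|+\kappa^{-1/2}\|x-b\|_1\le2\|e\|+2Z\le2\|e\|+\frac\lambda2(\|D\|+\|e\|).
\]
Thus $|\hat\w-\w^*|_2=\|D\|\le5\|\eps\|/\lambda$. An additive error $\zeta$ in the value of the last program adds $O(\zeta/\lambda)$ to this bound. \qed

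\subsection{Proof of Theorem~\ref{thm:random}}

We use the following consequence of the restricted isometry theorem of \citet{rv08}. There is an absolute constant $C_1$ such that, if $\Gamma$ contains each of $0,\dots,n-1$ independently with probability $p$ and $pn\ge C_1K\log^4n$, then with probability at least $0.995$,
\[
\sum_{l\in\Gamma}|\hat x(l)|^2\ge\frac p2\|x\|^2\quad\text{for all $x\in\C^n$ with at most $K$ nonzero entries.}
\]

Take $p=1-\gamma$ and $K=\lfloor pn/(C_1\log^4n)\rfloor$, and couple $\Gamma$ with $\Omega$ so that they are disjoint. If $g\in\mathcal P_\Omega$ and $|T|\le K$, then $\widehat{1_Tg}=-\widehat{1_{T^c}g}$ on $\Gamma$. Hence $\frac p2\|1_Tg\|^2\le\|1_{T^c}g\|^2$, and $\Omega$ is $(K,\lambda)$-spread with $\lambda=\sqrt{p/3}$. Apply Theorem~\ref{thm:snif} with $H=n^{11}a$ and $\sigma=\lambda a/C$. Since $\log(H/\sigma)=O_\gamma(\log n)$, the result follows.

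For the designs of Section~\ref{sec:app}, $\Omega$ is the union of two sets lying in disjoint intervals, and within each set the elements are chosen independently. With probability at least $0.99$, both sets are $(K,\lambda)$-spread. Put $\lambda'=\lambda/(4C_0)$. Parts (a) and (c) of Lemma~\ref{lem:norm} give $N(g)\ge2\lambda'\|g\|$ on $\mathcal P_\Omega$. H\"older's inequality gives $N(g)\le\|1_{T^c}g\|+(|T|/K)^{1/6}\|g\|$. So $\Omega$ is $(\lfloor\lambda'^6K\rfloor,\lambda')$-spread, and the same argument applies. \qed

\section{Proofs of the Lower Bounds}

\begin{lemma}\label{lem:two}
If $\|1_{T^c}(f_{\w}-f_{\w'})\|\le\sigma$ for some set $T$ of at most $2k$ nodes, then $\w$ and $\w'$ can produce the same responses, each with at most $k$ corruptions and noise at most $\sigma$.
\end{lemma}

\begin{proof}
Split $T$ into $T_1,T_2$ of size at most $k$. Let $\y$ equal $f_{\w}$ on $T_1$ and $f_{\w'}$ elsewhere. Under $\w'$, the set $T_1$ is corrupted and there is no noise. Under $\w$, the set $T_2$ is corrupted and the noise is $1_{T^c}(f_{\w'}-f_{\w})$.
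\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Let $p=\lceil n/k\rceil$ and $J=\lfloor(\ell-1)k/n\rfloor$, and put
\[
q(z)=\Big(\frac1p\sum_{i=0}^{p-1}(z/z_1)^i\Big)^J.
\]
Its degree is at most $\ell-1$. Its coefficients have $\ell_1$ norm one, and hence $\ell_2$ norm at least $\ell^{-1/2}$. At angular distance $\theta\in(0,\pi]$ from $z_1$, the bracket has modulus at most $\pi/(p\theta)$. All but $2k-1$ nodes have $\theta\ge2\pi k/n$, and there $|q|\le2^{-J}$.

Multiply $q$ by $\min\{R,2^J\sigma\}$ and by the power of $z$ that moves it to the given indices. By Lemma~\ref{lem:two}, adding this polynomial to $f_{\w_0}$ gives a signal that can produce the same responses as $f_{\w_0}$. Any estimate is at least half their distance from one of the two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For (a), the polynomial $z^{d-1}-1$ is nonzero at exactly $n-d+1$ nodes. Apply Lemma~\ref{lem:two} to it and the zero polynomial.

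For (b), let $\Lambda$ be the arc of normalized length $\beta$ centered at $1$, and fix a small $\delta>0$. Choose a smooth even function $\psi\le1-\beta$ on the circle that equals $-\beta$ off $\Lambda$ and has mean $\bar\psi\ge-\delta/2$. The outer function with modulus $e^{\psi-\bar\psi}$ equals $1$ at the origin, has real Taylor coefficients, and is smooth on the closed disc. Truncating its Taylor series gives a real polynomial $Q$, of degree at most some $p=p(\beta,\delta)\ge1$, with
\[
Q(0)=1,\qquad |Q|\le e^{1-\beta+\delta}\ \text{on the circle},\qquad |Q|\le e^{-\beta+\delta}\ \text{off }\Lambda.
\]

Let $J=\lfloor\log H/(1-\beta+2\delta)\rfloor$ and $D=J^2+pJ$. The polynomials
\[
z^jQ^J\quad(0\le j<J^2),\qquad e^{-J}z^j\quad(J^2\le j<D)
\]
form a triangular basis of the real polynomials of degree less than $D$, with determinant $e^{-pJ^2}$. Their combinations with weights in $[-e^p,e^p]$ form a symmetric convex body of volume $2^De^{pD-pJ^2}>2^D$. By Minkowski's theorem, it contains a nonzero polynomial $q_0$ with integer coefficients. This polynomial satisfies
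\[
|q_0|\le De^pe^{(1-\beta+\delta)J}\ \text{on the circle},\qquad |q_0|\le De^pe^{(-\beta+\delta)J}\ \text{off }\Lambda.
\]

Put $q=q_0$ if $\nu=0$, and $q=(z^\nu-1)q_0$ otherwise. Choose $\delta$ small in terms of $\beta,\eta$, and then $C'$ large. Then $\deg q<d$, $\|q\|_\infty\le H$, and $|q|\le H^{-\beta/(1-\beta)+\eta}$ off $\Lambda$. The arc contains at most $\beta n+1$ nodes, and $q$ vanishes at no fewer than $\beta\nu-1$ of them. So $|q|\le\sigma$ at all but $\beta(n-\nu)+2\le2k$ nodes. By Lemma~\ref{lem:two}, $q$ cannot be distinguished from zero.
\end{proof}

\end{document}
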